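# How Large Must a Diagnostic State Be? Memory Lower Bounds for Troubleshooting with Disjunctive Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much memory a diagnoser needs in the troubleshooting models of Warnquist, Kvarnström and Doherty when every observation is a disjunction of symptoms. The lower bounds concern specially constructed models. They are unconditional, allow any state representation and unlimited computation, and hold for outcomes drawn from the model itself.

Consider $n$ possible faults, a fixed number $k\ge2$ of simultaneous faults, and $T$ events. With at most one intermittent symptom per fault and parameters of bounded precision, the worst-case state size is $\min(T,n^k)$ bits up to logarithmic factors. So in the worst case nothing improves substantially on storing either the event log or the full probability table. In one model with two present faults, where tests can only be run together, every system with a linear-size state pays almost $n$ times the optimal troubleshooting cost.

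With no limit on the number of faults and exponentially long sessions, $2^{(1-\eta)n}$ bits can be necessary, for any $\eta>0$. Finally, with adaptively chosen tests, $2^{n^{\Omega(1)}}$ bits can be necessary even when the tests are noise-free and every component is replaced after every second operation event.

## 1 Introduction

This paper proves limits on the diagnostic state of a decision support system for troubleshooting. Such a system receives a stream of operation, observation and repair events. It condenses them into a state, from which it computes fault probabilities and chooses actions. The exact posterior is too large to serve as this state, so the designer must find a smaller summary. We ask whether an adequate summary always exists.

### 1.1 Background

Warnquist, Kvarnström and Doherty [17] model troubleshooting with event-driven dynamic Bayesian networks. They recommend expressing observations as disjunctions of symptoms, because a variant of Quickscore [8] then processes an event in linear time. They propose three states of linear size:

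- an independent fault state, based on the Boyen–Koller algorithm [2];
- a single fault state;
- a combination of the two, intended to handle multiple faults as well.

Their examples show that updates which are exact for one event can produce large errors over several events. This leaves open whether a better linear-size state, or one of polynomial size, could be reliable for the whole disjunctive class. The NP-hardness of inference [4, 6] does not decide the matter, since it concerns running time on worst-case evidence.

### 1.2 Contributions

We show that no such state exists.

1. **Few faults.** For a fixed number $k\ge2$ of faults, and under the restrictions of Section 5.2, we determine the worst-case state size up to logarithmic factors (Corollary 1). In the model that attains the bound, an $M$-bit diagnoser needs about $n^k/M$ times as many tests as exact inference (Theorem 1).
2. **Cost.** In the same model, the best $M$-bit system that chooses its own test drives and repairs pays about $\min(n,1+n^k/M)$ times the optimum (Theorem 2).
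3. **Many faults.** Over exponentially long sessions, the exponent in the $2^n$ table of exact inference cannot be improved (Theorem 3).
4. **Short-lived faults.** Noise-free tests and a rapidly mixing fault process do not guarantee a small state when a planner chooses the tests (Theorem 4).

Section 2 gives the idea, and Section 3 formulates the problem. Section 4 develops the tools, which Sections 5–7 apply. Related work is discussed in Section 8. The longer proofs are in Appendix A.

## 2 Motivating Example

A cylinder test is meaningful only if the engine starts. In [17] this is modeled by making the test a disjunction that includes a no-start symptom. There the user also sees whether the engine started. Suppose instead that this is not recorded, that the engine rarely starts, and that the tests have false negatives.

A failed start then produces pure noise. A successful start produces noise together with a pattern of negative results that identifies the faults. We will choose these patterns so that pure noise is about as likely to contain the pattern of some false hypothesis.

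A useful test drive then cannot be recognized when it occurs. The true pattern stands out only because, in the long run, it appears slightly more often than the others. To notice this quickly, a diagnoser must keep a record for a large fraction of all hypotheses.

## 3 Problem Formulation

### 3.1 Diagnostic Model

A *disjunctive model* has $n$ faults with independent priors, grouped into components. A present fault $i$ has a *cause* for each symptom $j$ that it can produce, and this cause is active with probability $p_{i,j}$. We call the cause *permanent* if $p_{i,j}=1$ and *intermittent* otherwise. A symptom is present when one of its causes is active.

There are three kinds of events.

- An *operation event* makes each absent fault appear, and redraws each cause, independently with given probabilities.
- An *observation event* reports a disjunction of symptoms, subject to independent false positives and false negatives.
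- A *repair event* replaces a component, which removes its faults.

This is the class for which [17] gives linear-time updates.

In our constructions, intermittent causes are redrawn at every operation event. In the notation of [17], this is the limit of a large symptom-cause rate $\lambda$. A finite rate changes the law of a session with $T$ operation events of duration $\Delta$ by at most $nTe^{-\lambda\Delta}$ in total variation, so sufficiently large finite rates work as well.

A *test drive* is an operation event followed by one observation of every test.

### 3.2 Diagnostic States

**Definition 1 (Bounded Diagnoser).** An *$M$-bit diagnoser* has a state $s_t\in\{0,1\}^M$, which is updated after event $e_t$ by
$$s_t=u_t(s_{t-1},e_t,\rho).$$
The functions $u_t$ are arbitrary and may depend on the model. The random string $\rho$ is independent of the vehicle and can be read freely. Outputs are functions of $t$, $s_t$ and $\rho$. An *$M$-bit system* also chooses its next action as such a function.

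The definition covers factored filters, particle filters and learned recurrent filters of finite precision. Any part of the event history that is read again counts toward $M$.

Throughout, $k$ is a constant, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Entropy and mutual information are measured in nats.

## 4 Information Retained by a Small State

Suppose that the input has one law for each hypothesis $x$ in a set of size $N$, and also a reference law. Let $\mu_x$ and $\mu_0$ be the resulting laws of the pair (final state, $\rho$). The diagnoser's *advantage* is
$$\mathrm{Adv}=\frac1N\sum_x\|\mu_x-\mu_0\|_{\mathrm{TV}}.$$
Let the true hypothesis $X$ be uniform. If we replace the input by a reference input independent of $X$, the probability of any event concerning $X$, $\rho$ and the final state changes by at most $\mathrm{Adv}$.

The first lemma follows the method of Shamir [15].

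**Lemma 1 (Independent Blocks).** Let the input consist of $B$ independent blocks. Suppose that, under hypothesis $x$, each block has density $\Lambda_x\ge1/3$ relative to its reference law. Suppose also that every function $W$ of a block with at most $2^M$ values satisfies, under the reference law,
$$\frac1N\sum_x\operatorname{Var}\big(E[\Lambda_x\mid W]\big)\le V.$$
Then every $M$-bit diagnoser has $\mathrm{Adv}\le\sqrt{3BV/2}$.

*Proof.* See A.1. □

The situation of Section 2 has the following form. There are a law $P$ on a finite set of outcomes and events $A_x$ with $P(A_x)=\alpha$. Under hypothesis $x$, outcomes are independent with law
$$Q_x=(1-q)P+q\,P(\,\cdot\mid A_x).\tag{1}$$
Under the reference law, they are independent with law $P$.

**Lemma 2 (Masked Evidence).** Let $G$ be a set of outcomes, each of which lies in at most $C$ of the events $A_x$. Suppose that $P(G^c\mid A_x)\le\beta\le1$ for all $x$, and that $q\le\alpha/(2\kappa)$ for an integer $\kappa\ge1$. After $T\ge\max(2,1/\alpha)$ outcomes, every $M$-bit diagnoser has
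$$\mathrm{Adv}\le\frac4T+O\!\left(\sqrt{\frac{Tq^2}{\alpha}\left(\frac{\kappa^2C\,(M+\log T)}{N}+\beta+2^{-\kappa}\right)}\right).$$

*Proof.* See A.2. □

With enough memory, counting suffices.

**Lemma 3 (Counting).** Let $0<q\le\alpha$. Suppose an event has probability $(1-q)\alpha+q\gamma$, where either $\gamma=1$ or $0\le\gamma\le1/2$. Comparing its frequency in $T$ independent trials with $(1-q)\alpha+3q/4$ decides which case holds, with error probability at most $\exp(-Tq^2/(100\alpha))$.

*Proof.* Apply Bernstein's inequality with variance at most $2\alpha$ and deviation $q/4$. □

## 5 Few Faults

### 5.1 Model

Fix $k\ge2$. For a large integer $s$, let
$$d=2^s,\quad n=kd,\quad N=d^k,\quad m=16ks^3,\quad \kappa=ks,\quad q=\frac1{2\kappa N}.$$

**Lemma 4 (Fault Patterns).** For large $s$ there are distinct sets $D_1,\dots,D_d\subseteq[m]$ of size $s$ such that every subset of $[m]$ of size at most $(1+1/s)m/2$ contains at most $m$ of them.

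*Proof.* See A.3. □

The model $\mathcal V_{n,k}$ is defined as follows.

- **Faults.** There are $k$ groups of $d$ faults. Each fault $(g,v)$ has prior $n^{-3}$ and its own component. No faults appear during the session.
- **Trouble codes.** Each group has a noise-free trouble code, which is lit exactly when the group contains a present fault.
- **Symptoms.** Fault $(g,v)$ permanently causes symptom $(g,j)$ for every $j\in[m]\setminus D_v$. It also causes a common no-start symptom with probability $1-q^{1/k}$.
- **Tests.** Test $(g,j)$ observes the disjunction of no-start and symptom $(g,j)$. It has false negative probability $1/2$ and no false positives.

The model has $O(\log^3n)$ observations and total size $\tilde O(n)$.

A session begins with all $k$ trouble codes lit, and all probabilities in this section are conditional on that event. With probability at least $1-n^{-2}$, each group then contains exactly one present fault. In that case the fault set is a uniform element $x=(v_1,\dots,v_k)$ of $[d]^k$.

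When no-start is present, all test results are fair coins. With probability $q$ it is absent. The tests $(g,j)$ with $j\in D_{v_g}$ are then negative, and the others are still fair coins. A test drive therefore has law (1), where $P$ is uniform, $A_x$ is the event that these $ks$ tests are negative, and $\alpha=1/N$. Put
$$T^*=\lceil100\,\alpha q^{-2}\ln(nN)\rceil=\Theta(n^k\log^3n).$$

### 5.2 Size of the State

**Theorem 1 (Memory and Number of Tests).** The following hold in $\mathcal V_{n,k}$.

(a) After $T^*$ test drives, with probability $1-o(1)$, the exact posterior gives probability $1-o(1)$ to the true fault set.

(b) Suppose an $M$-bit diagnoser names one fault after $T\ge T^*$ drives, and this fault is present with probability at least $0.1$. Then
$$T\,(M+\log T)=\Omega\big(n^{2k}/\log^{3k}n\big).$$

(c) There is a constant $c_0$ such that, for $M\ge c_0\log n$, an $M$-bit diagnoser finds the fault set with probability at least $1-2/n$ after $\tilde O(1+n^k/M)\,T^*$ drives.

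*Proof.* See A.4. □

Call a session *$k$-bounded* if its events are scheduled in advance and, with probability at least $0.99$, no more than $k$ faults are ever present together. The outcomes of some initial observations may be prescribed, and the rest are drawn from the model conditional on them.

Consider disjunctive models with at most $n$ faults and at most one intermittent cause per fault, whose probability parameters all lie in $\{0,1\}\cup[2^{-n},1-2^{-n}]$. Let $S_k(n,T)$ be the least $M$ with the following property. For every such model and every $k$-bounded session of $T$ events, some $M$-bit diagnoser estimates all final fault probabilities to within $0.1$, with probability at least $0.8$.

**Corollary 1 (Optimal State Size).** For fixed $k\ge2$ and all sufficiently large $n$ and $T$,
$$\tilde\Omega\big(\min(T,n^k)\big)\le S_k(n,T)\le O\big(\min(T,\;n^k\log(nT))\big).$$

*Proof.* See A.5. □

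### 5.3 Cost of Troubleshooting

A system might try to compensate for a poor state by choosing its actions well. To test this, give $\mathcal V_{n,k}$ two kinds of action: a test drive at cost $1$, and the replacement of a component at cost $T^*$. Tests are available only as whole drives. The trouble codes are read at no cost after each replacement, and the session continues until none is lit.

Let $\mathrm{OPT}$ be the optimal expected cost with unlimited memory.

**Theorem 2 (Cost of a Small State).** For $M\ge c_0\log n$, the optimal expected cost among $M$-bit systems in $\mathcal V_{n,k}$ is
$$\tilde\Theta\big(\min(n,\;1+n^k/M)\big)\cdot\mathrm{OPT}.$$

*Proof.* See A.6. □

**Example 1 (Two Faults).** In $\mathcal V_{n,2}$, each of the three states of [17] occupies $\tilde O(n)$ bits when stored with polylogarithmic precision. Any planner that acts on such a state pays $\tilde\Omega(n)\cdot\mathrm{OPT}$. Replacing every component without testing costs at most $n\cdot\mathrm{OPT}$.

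## 6 Many Faults

Let there be $n$ faults of prior $1/2$, each permanently causing its own symptom. One additional fault is known to be present and causes no-start with probability $1-q$. No faults appear during the session.

Test $i$ observes the disjunction of no-start and symptom $i$. It has false negative probability $a$ and no false positives.

**Theorem 3 (Optimality of the Exponent).** For every $\eta\in(0,1)$ there are a constant $a$, a probability $q=2^{-\Theta(n)}$ and a number $T=2^{O(n)}$ such that the following hold after $T$ test drives.

(a) Exact inference identifies the whole fault set with probability $1-o(1)$.

(b) For every diagnoser with at most $2^{(1-\eta)n}$ bits, the fault set and the pair (final state, $\rho$) are within total variation $o(1)$ of being independent.

*Proof.* See A.7. □

In particular, such a diagnoser guesses the status of any given fault with probability at most $1/2+o(1)$.

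## 7 Noise-Free Tests and Short-Lived Faults

The preceding models use false negatives, intermittent symptoms and faults that last for the whole session. If a planner chooses the tests, a large lower bound holds without any of these.

**Theorem 4 (Large States Despite Rapid Mixing).** There is a constant $c>0$ such that, for infinitely many $n$, there are a disjunctive model with $n$ faults and a planner with the following properties.

(a) There are polynomially many observations. All are noise-free, and all causes are permanent.

(b) The planner takes polynomial time per event. It replaces every component after every second operation event, on a fixed schedule.

(c) After at most $2^{O(n)}$ events, the planner indicates two components. With probability $1-o(1)$, exactly one of them is faulty and exact inference determines which.

(d) Every diagnoser with at most $2^{n^c}$ bits chooses the faulty one with probability at most $1/2+o(1)$.

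The idea is to carry a hidden vector from one generation of faults to the next, while releasing very weak evidence about it. We describe the construction here and analyze it in A.9.

Let $K$ be a large multiple of $8$, and put
$$L=2K,\quad h=K/8,\quad T=K^2\,16^K,\quad\delta=K^{-7},\quad \ell=1+\lceil\log_2(1/\delta)\rceil.$$
Sums of bits are taken in $\mathbb F_2$.

### 7.1 Storing Bits

A *cell* has one fault for every choice of a bit $v$ and three strings in $\mathbb F_2^\ell$ of parity $v$. The strings are called *ports*. In a *noise cell*, every fault with $v=0$ is included three times. Each cell consists of two components, one for each value of $v$, and has its own trouble code.

Initially there are no faults. All faults in a cell have the same probability of appearing in an operation event, and these probabilities sum to $\delta/4$.

A *slot* is a pool of $\lceil\delta^{-2}\rceil$ cells. There are two banks of slots, used in alternate rounds. In each round the planner:

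1. replaces all components of the current bank;
2. operates the vehicle;
3. reads that bank's trouble codes;
4. selects the first lit cell of each slot, or the first cell if none is lit.

A slot is *good* for that round if its selected cell contains exactly one fault throughout this round and the next. Otherwise it is *bad*. Slots are bad independently, each with probability at most $e^{-1/(4\delta)}+\delta/4+\delta/4\le\delta$.

By symmetry, the fault in a good slot is uniform in its cell. The slot thus holds a uniform bit or, for noise cells, a bit that equals $1$ with probability $1/4$. For the analysis, we give each bad slot an independent dummy bit with the same law.

### 7.2 Observing Sums

A *check* involves two or three slots and one previously unused port of each. It runs one test for every coordinate $i\le\ell$ and every pattern $w$ of odd weight, with one entry per slot. The test asks:

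> Does some selected cell contain a fault whose port differs, at coordinate $i$, from that slot's entry of $w$?

This is a disjunction of faults. The model contains these tests for all possible selections of cells.

A check on good slots is *exposed* if its port bits have odd sum at each of the first $\ell-1$ coordinates. A check is *unsound* if it is exposed or involves a bad slot, and *sound* otherwise.

A *row* publishes a list of sums of bits, each with at least two terms, using additional uniform slots of its own.

- For a bit $v=v_0$ that occurs $f$ times in the list, it takes new bits $v_1,\dots,v_f$ and checks each $v_{i-1}+v_i$. It then uses $v_i$ for the $i$th occurrence.
- For each resulting sum $w_1+\dots+w_g$, it takes new bits $a_1,\dots,a_{g-1}$ and checks
$$w_1+a_1,\quad a_1+w_2+a_2,\quad\dots,\quad a_{g-1}+w_g.$$

A row is *clean* if all its checks are sound, and *dirty* otherwise.

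**Lemma 5 (Checks and Rows).** Checks on good slots are exposed independently of one another and of the bits, each with probability at most $\delta$. Given which slots are bad and which checks are exposed, the outcomes of a clean row determine its list of sums. Their law depends on the row's input bits only through that list.

*Proof.* See A.8. □

### 7.3 The Session

Round $0$ creates a uniform vector $X\in\mathbb F_2^K$, and we write $Z_{0,u}=X$ for $u\in[K]$. Round $t=1,\dots,T$ creates uniform vectors $Z_{t,1},\dots,Z_{t,K}\in\mathbb F_2^K$ and a noise bit $E_t$.

Each coordinate of each vector is defined as the sum of $L$ uniform bits, its *shares*, which are held in slots. The bit $E_t$ is the sum of $L$ shares held in noise slots.

Let $S_1,S_2,\dots$ run cyclically through $\mathbb F_2^K$. Round $t$ publishes these quantities:

1. every coordinate of $Z_{t-1,u}+Z_{t,u'}$, for all $u,u'\in[K]$;
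2. the bit $\langle S_t,Z_{t,1}\rangle+E_t$;
3. in round $T$ only, the first coordinate of $Z_{T,1}$ plus the bit $v^*$ of one further slot.

Each round uses $L$ rows, and row $j$ handles the $j$th shares. The bit $v^*$ is assigned to row $1$. For each quantity there are fresh uniform bits $r_{jj'}=r_{j'j}$, $j\ne j'$. Row $j$ publishes the sum of its shares of the quantity plus $\sum_{j'\ne j}r_{jj'}$. The $L$ published values add up to the quantity.

Every share and every $r_{jj'}$ is used by at most two rows, so three ports per cell suffice. A round has $O(K^5)$ slots and checks, so the model has size polynomial in $K$. The two components in Theorem 4 are those of the cell selected for $v^*$.

## 8 Related Work

Boyen and Koller [2] bound the error of a factored filter in terms of a mixing rate and the error of each projection. Ng, Peshkin and Pfeffer [12] combine factoring with particles. These works study particular representations, whereas our bounds apply to all representations. Theorem 4 is consistent with [2], whose guarantee also needs small projection errors. Sharan et al. [16] show that a short window predicts the observations of a hidden Markov model well on average over time. Our results concern the hidden state at the end of a session. Lín [10] proves computational hardness of approximation for troubleshooting, while Theorem 2 is unconditional and concerns memory.

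The closest results are memory–sample tradeoffs in statistics. Shamir [15] treats the search for one biased coordinate among many. Lemmas 1 and 2 adapt his argument, and the mixture (1) resembles the needle problem of Andoni et al. [1]. Dagan and Shamir [5] prove tradeoffs for detecting correlations, in which the required memory exceeds the dimension of an observation. Raz [13] and Garg et al. [7] prove memory lower bounds for learning parities without and with noise.

Large memory requirements are therefore known when parity observations are available, and the last step in the proof of Theorem 4 is a simple bound of that kind. The new results here concern independent faults and disjunctive observations. They include the matching size bound, the cost bound for systems that choose repairs, and the bound for short-lived faults.

Rebeschini and van Handel [14] use parity observations to show that a filter can retain its initial condition even though the hidden process mixes. Theorem 4 exhibits a related effect for disjunctions, and it excludes every small state. Its construction borrows three ideas: additive sharing with pairwise masks from Ishai, Sahai and Wagner [9], majority restoration from von Neumann [11], and a parity measurement that sometimes reveals its inputs, as in the fusion gates of Browne and Rudolph [3].

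## 9 Conclusion

Disjunctive observations make a single update cheap, but they do not make a session compressible. For a fixed number of faults, and within the class of Section 5.2, the better of the event log and the full table is optimal in the worst case up to logarithmic factors. Already with two faults, a linear-size state can raise the troubleshooting cost by a nearly linear factor.

These results do not imply that compact states perform badly on a particular vehicle model, such as the fuel injection system of [17]. They show that a general guarantee needs further assumptions. Our sessions are also long, which is unavoidable because a short session can simply be stored. The best exponent in Theorem 4 remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix $\rho$. Given the state before a block, the state after it is a function $W$ of the block. Under hypothesis $x$, the law of $W$ has density $\lambda=E[\Lambda_x\mid W]\ge1/3$ relative to its reference law. The relative entropy of the reference law with respect to this law is
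$$E[-\ln\lambda]\le E[1/\lambda]-1=E\big[(\lambda-1)^2/\lambda\big]\le3\operatorname{Var}(\lambda).$$

Apply the chain rule to the sequence of states at block boundaries. The previous state is averaged under the reference law, which does not depend on $x$. We may therefore average each term over $x$, and then over $\rho$, to obtain
$$\frac1N\sum_x\mathrm{KL}(\mu_0\|\mu_x)\le3BV.$$
The inequalities of Pinsker and Jensen give the result.

### A.2 Proof of Lemma 2

**Blocks.** Add a counter to the state, and freeze the state after $T$ outcomes. It now has $M'=M+O(\log T)$ bits.

Feed the diagnoser $B=\lceil2\alpha T\rceil\le3\alpha T$ blocks with independent Poisson lengths. Use mean $1/\alpha$ under the reference law and mean $1/(\alpha(1-q))$ under each hypothesis. By Chebyshev's inequality, fewer than $T$ outcomes are supplied with probability at most $2/T$ in either case. This accounts for the term $4/T$.

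Let $c_x$ be the number of outcomes of a block that lie in $A_x$. The block density is
$$\Lambda_x=e^{-\theta}(1+\theta)^{c_x},\qquad\theta=\frac q{\alpha(1-q)}\le\frac{2q}\alpha\le\frac1\kappa .$$
In particular $\Lambda_x\ge1/3$.

We work under the reference law from now on. Write $c_x=g_x+b_x$, where $g_x$ counts the outcomes in $A_x\cap G$. Then $g_x$ and $b_x$ are independent Poisson variables with means at most $1$ and $\beta$. Put
$$\Lambda'_x=e^{-\theta}(1+\theta)^{\min(g_x,\kappa)}.$$

**Truncation.** We have $0\le\Lambda_x-\Lambda'_x\le\theta2^{c_x}$, and the difference vanishes unless $b_x\ge1$ or $c_x>\kappa$. Moreover,
$$E[4^{c_x};\,b_x\ge1]\le e^3(e^{3\beta}-e^{-\beta})=O(\beta),$$
$$E[4^{c_x};\,c_x>\kappa]\le2^{-\kappa}E[8^{c_x}]=e^72^{-\kappa}.$$
Hence
$$E(\Lambda_x-\Lambda'_x)^2=O\big(\theta^2(\beta+2^{-\kappa})\big).\tag{2}$$

**Main term.** The variable $\Lambda'_x$ is a function of $g_x$, with range of length at most $e^{\theta\kappa}-1\le2\theta\kappa$. Pinsker's inequality gives
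$$\operatorname{Var}\big(E[\Lambda'_x\mid W]\big)\le2\theta^2\kappa^2\,I(g_x;W).\tag{3}$$

The multiplicities $n_y$ of the possible outcomes $y$ in a block are independent. Fix an order on the outcomes. The chain rule and independence give
$$I(g_x;W)\le I\big((n_y)_{y\in A_x\cap G};W\big)\le\sum_{y\in A_x\cap G}I(n_y;W\mid n_{<y}).$$
Each $y\in G$ occurs for at most $C$ values of $x$. Therefore $\sum_xI(g_x;W)\le C\,H(W)\le CM'$.

Together with (2) and (3), this shows that Lemma 1 applies with
$$V=O\big(\theta^2(\kappa^2CM'/N+\beta+2^{-\kappa})\big).$$
Since $B\theta^2\le12Tq^2/\alpha$, the lemma follows.

### A.3 Proof of Lemma 4

Choose the sets independently and uniformly. Two of them coincide with probability at most $d^2/\binom ms\le(4s/m)^s=o(1)$.

Fix $Y\subseteq[m]$ with $|Y|\le(1+1/s)m/2$. Each $D_v$ lies in $Y$ with probability at most $(|Y|/m)^s\le e/d$. So at least $m$ of them lie in $Y$ with probability at most
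$$\binom dm(e/d)^m\le(e^2/m)^m.$$
A union bound over the at most $2^m$ sets $Y$ completes the proof.

### A.4 Proof of Theorem 1

For $x'\neq x$, the event $A_{x'}$ requires a negative test that $A_x$ does not require. Thus $P(A_{x'}\mid A_x)\le1/2$. By Lemma 3, the frequency of $A_{x'}$ in $T^*$ drives decides whether $x'$ is the true hypothesis, with error at most $1/(nN)$.

**(c)** Divide the hypotheses into batches of size $\min(N,\Theta(M/\log n))$. Spend $T^*$ drives on each batch, with one counter per hypothesis, and retain the first hypothesis that is accepted. The failure probability is at most $1/n+n^{-2}\le2/n$.

**(a)** Use a single batch. This estimator has error at most $2/n$, so the exact posterior $\pi$ satisfies $E\max_x\pi(x)\ge1-2/n$. The expected posterior probability of the true fault set is then
$$E\sum_x\pi(x)^2\ge(1-2/n)^2.$$
Markov's inequality gives (a).

**(b)** Let $G$ be the set of outcomes with at most $(1+1/s)m/2$ negative tests in every group. Lemma 4 allows $C=m^k$.

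Under $P(\cdot\mid A_x)$, the number of negative tests in a group is $s+\mathrm{Bin}(m-s,1/2)$. The threshold exceeds its mean by at least $m/(4s)$. Hoeffding's inequality gives
$$P(G^c\mid A_x)\le ke^{-m/(8s^2)}=ke^{-2ks}\le1/N.$$
Also $2^{-\kappa}=1/N$ and $q^2/\alpha=1/(4\kappa^2N)$. Lemma 2 now yields
$$\mathrm{Adv}\le\frac4T+O\!\left(\frac{\sqrt{m^k\,T\,(M+\log T)}}N\right).\tag{4}$$

A fault named independently of the true hypothesis is present with probability $1/d$. The diagnoser therefore succeeds with probability at most $1/d+n^{-2}+\mathrm{Adv}$. If this is at least $0.1$, then (4) gives $T(M+\log T)=\Omega(N^2/m^k)$.

### A.5 Proof of Corollary 1

**Upper bounds.** Recording every outcome takes at most $T$ bits.

Alternatively, run the unnormalized forward algorithm on the hidden states with at most $k$ faults, discarding transitions that leave this set. There are at most $(2n+1)^k$ such states, including the intermittent causes.

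Initially and after each event, round every nonzero weight to a neighboring power of $1+1/(1000T)$. Nonzero weights are at least $2^{-O(n^2T)}$, so each takes $O(\log(nT))$ bits. All update coefficients are nonnegative, so the accumulated multiplicative error is at most $(1+1/(1000T))^{T+1}$. The normalized marginals are thus accurate to $0.01$.

The unrounded algorithm computes the posterior conditional on the event $\mathcal E$ that at most $k$ faults were ever present together. This differs from the true posterior by at most $\Pr(\mathcal E^c\mid\text{outcomes})$ in total variation. By Markov's inequality, that quantity is at most $0.05$ with probability at least $0.8$.

**Lower bound.** Take the largest $n'=k2^s\le n$ for which the session of Theorem 1(a) has at most $T$ events, and pad it with operation events. Before padding it has $O(n'^k\log^6n')$ events, so $n'^k=\tilde\Omega(\min(T,n^k))$.

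By Theorem 1(a), the fault with the largest estimate under an accurate diagnoser is present with probability at least $0.8-o(1)$. Theorem 1(b), applied to $T^*$ drives, gives $M=\Omega(n'^k/\log^{3k+3}n')$.

### A.6 Proof of Theorem 2

**Upper bounds.** At least $k$ replacements are necessary, so $\mathrm{OPT}\ge kT^*$.

Run the diagnoser of Theorem 1(c) and replace the components it names. If a code remains lit, replace all components. The expected replacement cost is at most $(k+2)T^*$. With one batch, this shows that $\mathrm{OPT}=\Theta(T^*)$. With $M$ bits, the total cost is $\tilde O(1+n^k/M)T^*$. Replacing everything at once costs $nT^*$.

**Lower bound.** For a small constant $c_1>0$, let
$$T=\left\lfloor\frac{c_1N^2}{m^k(M+n)}\right\rfloor .$$
Since $k\ge2$, we have $n^k/(M+n)\ge\frac12\min(n,n^k/M)$. If $T<T^*$, the claimed ratio is therefore at most polylogarithmic and there is nothing to prove. Assume $T\ge T^*$.

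Simulate the system on a stream of drive outcomes, telling it after every replacement that all codes remain lit. Stop when it has made $d/4$ replacements or asks for drive $T+1$. Record the set of replaced components and count the actions. This simulation is a diagnoser with $M+O(n)$ bits.

Under the reference law, the recorded set is independent of the true hypothesis. It contains a faulty component with probability at most $1/4$. By (4), if $c_1$ is small enough, this probability is at most $0.4$ under law (1).

When each group has one fault, the real session can be coupled to agree with the simulation until a faulty component is first replaced. So with probability at least $1/2$, the real session makes $T$ drives or $d/4$ replacements before it ends. Its expected cost is at least $\frac12\min(T,dT^*/4)$, which proves the claim.

### A.7 Proof of Theorem 3

Choose $\varepsilon\in(0,1/4)$ with binary entropy at most $\eta/2$ bits. Set
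$$a=\varepsilon/6,\qquad z_\pm=\lfloor n/2\rfloor\pm\lceil n^{2/3}\rceil,\qquad q=\frac{a^{z_+}}{2n},\qquad T=\lceil200\,n\,a^{z_-}q^{-2}\rceil .$$
Let $D$ be the set of absent faults. With probability $1-o(1)$, its size lies in $[z_-,z_+]$.

A drive has law (1). Here $P$ makes each test negative independently with probability $a$, and $A_D$ is the event that all tests in $D$ are negative.

**(a)** For $|D'|=z_-$, the event $A_{D'}$ has probability $(1-q)a^{z_-}+qa^{|D'\setminus D|}$. Lemma 3 decides whether $D'\subseteq D$ with error at most $e^{-2n}$. With probability $1-o(1)$ all these decisions are correct, and the union of the accepted sets is $D$. The most probable fault set is correct at least as often as this estimate.

**(b)** Condition on $|D|=z\in[z_-,z_+]$. Apply Lemma 2 with
$$N=\binom nz=2^{n-o(n)},\qquad\alpha=a^z,\qquad\kappa=n.$$
Let $G$ be the set of outcomes with at most $z+\varepsilon n$ negative tests. We may take
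$$C=\binom n{\lfloor\varepsilon n\rfloor}\le2^{\eta n/2},\qquad\beta=(ea/\varepsilon)^{\varepsilon n}\le2^{-\varepsilon n}.$$
Also $Tq^2/\alpha=O(na^{z_--z})=2^{o(n)}$.

For $M\le2^{(1-\eta)n}$, the advantage is therefore $2^{-\Omega(n)}$, uniformly in $z$. The reference law is the same for every $z$, so averaging over $z$ proves (b).

### A.8 Proof of Lemma 5

Given the bits in good slots, the ports are independent and uniform subject to their parities. Their first $\ell-1$ coordinates are therefore independent fair bits. Different checks use different ports, and $2^{-(\ell-1)}\le\delta$. This proves the claim about exposure.

Consider a check on good slots. The test for $(i,w)$ is negative exactly when the port bits at coordinate $i$ equal $w$. If their sum is even, all tests for that coordinate are positive. Otherwise exactly one is negative. The outcomes thus give the sum at every coordinate, and hence the sum of the slots' bits.

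Two assignments of these bits with the same sum differ by a pattern of even weight. If the check is not exposed, add this pattern to the ports at the first coordinate with even sum. This is a bijection between the unexposed port configurations of the two assignments, and it preserves all outcomes. So the law of a sound check depends only on its sum.

In a row, the sums $v_{i-1}+v_i$ are independent fair bits, whatever the inputs. Given these, the check sums of each chain $w_1+a_1,\dots,a_{g-1}+w_g$ are uniform subject to their total. This total is the requested sum plus known differences $v_0+v_i$. Both claims about clean rows follow.

### A.9 Proof of Theorem 4

Parts (a) and (b) and the bound on the session length hold by construction. Since $n$ is polynomial in $K$, it suffices to prove (d) for $M\le2^{K/2}$.

**Unsound checks.** A *mishap* in round $t$ is a bad slot of round $t-1$ or $t$, or an exposed check of round $t$. There are $O(K^5)$ possible mishaps per round, and any $i$ given ones occur together with probability at most $\delta^i$. For large $K$, a round therefore has at least $i$ mishaps with probability at most $K^{-i}$. Each mishap makes at most three checks unsound.

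Let $\mathcal G$ be the event that every round has at most $h$ unsound checks, and that rounds $1$ and $T$ have none. Then
$$\Pr(\mathcal G^c)\le TK^{-K/24}+2/K=o(1).$$

The *failure pattern* consists of all trouble code readings, the bad slots and their contents, and the exposed checks. It determines $\mathcal G$. Given the pattern, all slot bits are independent with their stated laws. Write
$$F_{t,u}=Z_{t,u}+X.$$

**Tracking the vectors $F_{t,u}$.** Read every published quantity as though all checks were sound. A sound check is read correctly. An unsound check either affects only one quantity, or lies in the chain of copies of one share. In the latter case, every quantity of type 1 that it affects involves the vector to which that share belongs.

On $\mathcal G$ we can therefore mark at most $h$ vectors in each round, one per unsound check, so that every misread quantity of type 1 involves a marked vector.

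Set $\hat F_{0,u}=0$. Let $\hat F_{t,u'}$ be the coordinatewise majority, over $u$, of $\hat F_{t-1,u}$ plus the reading of $Z_{t-1,u}+Z_{t,u'}$.

By induction, $\hat F_{t,u'}=F_{t,u'}$ whenever $Z_{t,u'}$ is unmarked in round $t$. Indeed, vote $u$ can then be wrong only if $Z_{t-1,u}$ is marked in round $t-1$ or $t$. There are at most $2h<K/2$ such votes.

**Proof of (c).** Let $y_t$ be the reading of the quantity of type 2 plus $\langle S_t,\hat F_{t,1}\rangle$. Condition on the failure pattern, the ports used in dirty rows, and all bits except the noise shares of clean rows.

Each $y_t$ is then a constant plus the sum of the clean noise shares of round $t$. The $y_t$ are thus independent, and
$$\gamma_t:=E\,(-1)^{y_t+\langle S_t,X\rangle}=\pm2^{-(\text{number of clean rows in round }t)}.$$
On $\mathcal G$, a round with no mishap has $\gamma_t=2^{-L}$. A round with $i$ mishaps has $|\gamma_t|\le8^i2^{-L}$. Consequently
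$$E\Big[\mathbf 1_{\mathcal G}\sum_t|\gamma_t-2^{-L}|\Big]\le T2^{-L}\sum_{i\ge1}(8^i+1)K^{-i}=O(T2^{-L}/K).$$
With probability $1-o(1)$, the event $\mathcal G$ holds and $\sum_t|\gamma_t-2^{-L}|\le T2^{-L}/8$.

Define
$$\Gamma(x)=\sum_t(-1)^{y_t+\langle S_t,x\rangle}.$$
The $S_t$ run through $\mathbb F_2^K$ a whole number of times. So the conditional mean of $\Gamma(x)$ is within $T2^{-L}/8$ of $T2^{-L}\mathbf 1[x=X]$. By Hoeffding's inequality, a deviation from the mean of more than $T2^{-L}/4$ has probability at most $2e^{-K^2/32}$.

A union bound over $x$ shows that $X$ is the unique maximizer of $\Gamma$ with probability $1-o(1)$. Then $X$, $\hat F_{T,1}$ and the quantity of type 3 determine $v^*$. On $\mathcal G$ the slot of $v^*$ is good, so $v^*$ identifies the one faulty component. Exact inference succeeds at least as often as this procedure.

**Reduction for (d).** Fix a failure pattern in $\mathcal G$. Let $\mathcal B$ be the collection of all bits used by dirty rows. Each coordinate of each vector has at most $2h<L$ shares in $\mathcal B$, and $v^*\notin\mathcal B$. So $\mathcal B$ is independent of the vectors, of $v^*$, and of the noise shares in clean rows.

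The bits $r_{jj'}$ between two clean rows are not in $\mathcal B$. Given $\mathcal B$ and all shares, the values that the clean rows publish for a quantity are therefore uniform subject to their sum, independently for different quantities. This sum is the quantity plus a function of $\mathcal B$. By Lemma 5, the events of a round can be generated from these sums, $\mathcal B$, the pattern and fresh randomness.

Let $b_t$ be $\langle S_t,X\rangle$ plus the first $L-h$ clean noise shares of round $t$. Let $\rho'$ consist of:

- the pattern and $\mathcal B$;
- all the vectors $F_{t,u}$;
- the bit $v^*+X_1$;
- the remaining clean noise shares;
- the fresh randomness.

Conditional on $\mathcal G$, the object $\rho'$ is independent of $(X,b_1,\dots,b_T)$. The sums for quantities of types 1 and 3 are functions of $\rho'$. The sum for type 2 is $b_t$ plus a function of $\rho'$.

Thus the events of round $t$ are a function of $(b_t,\rho')$. An $M$-bit diagnoser that guesses $v^*$ yields an $M$-bit diagnoser that reads $b_1,\dots,b_T$ and guesses $X_1$ equally well, with $\rho'$ included in its random string.

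**Proof of (d).** Given $X=x$, the signs $(-1)^{b_t}$ are independent with means $\epsilon\chi_{S_t}(x)$, where
$$\chi_S(x)=(-1)^{\langle S,x\rangle},\qquad\epsilon=2^{-(L-h)}=2^{-15K/8}.$$
Take uniform signs as the reference law, and divide the stream into $B=T/2^K=K^28^K$ blocks. A block has one sign $\sigma_S$ for each $S\in\mathbb F_2^K$. Its density is
$$\Lambda_x=\prod_S\big(1+\epsilon\chi_S(x)\sigma_S\big)=1+\epsilon\sum_S\chi_S(x)\sigma_S+R_x .$$
We have $\Lambda_x\ge1-2^K\epsilon\ge1/3$. By orthogonality,
$$ER_x^2=(1+\epsilon^2)^{2^K}-1-2^K\epsilon^2\le4^K\epsilon^4.$$

For a function $W$ with at most $2^M$ values, Parseval's identity, Pinsker's inequality and independence of the signs give
$$2^{-K}\sum_xE\Big(\sum_S\chi_S(x)E[\sigma_S\mid W]\Big)^2=\sum_SE\big(E[\sigma_S\mid W]^2\big)\le2\sum_SI(\sigma_S;W)\le2M.$$
Lemma 1 therefore applies with $V=4\epsilon^2M+2\cdot4^K\epsilon^4$.

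Since $B\epsilon^2=K^22^{-3K/4}$ and $4^K\epsilon^2\le1$, we have $BV=o(1)$ for $M\le2^{K/2}$. The guess of $X_1$, and hence of $v^*$, is correct with probability at most $1/2+o(1)$. Adding $\Pr(\mathcal G^c)=o(1)$ completes the proof.
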